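# Well-solvable quadratic assignment problems on processor meshes: an exactly optimal spiral and three obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks with independent activities are mapped optimally to a linear array of processors by a fixed pyramidal order. Emanuel, Wimer and Wolansky asked for a metric on a mesh under which a planar counterpart of this order is optimal. We construct one. It is a locally averaged ring-radial distance, which agrees with the Manhattan distance up to a large constant factor independent of the size of the mesh. The square spiral is exactly optimal for every monotone anti-Monge cost matrix, both for the averaged distance (power) and for the averaged squared distance (latency).

We also prove three obstructions. Among metrics comparable with the Manhattan distance in which distances to finitely many processors approximately locate a remote processor, an optimal fixed order of the infinite mesh is possible only in dimensions one and two. In dimension at least two, no translation-invariant metric comparable with the Manhattan distance has such an order on large cubic meshes. Finally, for a metric asymptotic to a norm, an asymptotically optimal fixed order of the infinite mesh exists if and only if the unit ball is an ellipsoid.

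**Keywords:** Quadratic assignment problem; Anti-Monge matrix; Rearrangement inequalities; Networks on chip; 3D VLSI

## 1. Introduction

The Quadratic Assignment Problem (QAP) is intractable in general, but some of its special cases are solved by a permutation that can be written down before the data are known. This paper studies when that happens for processors arranged in a mesh. We describe the mapping problem first, and then three kinds of mesh.

### 1.1. Minimizing power and latency in a mesh of processors

Let processors occupy a set $X\subseteq\mathbb Z^d$ with a metric $D$, and let $c_{ij}$ be the traffic from task $i$ to task $j$. Write $[N]=\{1,\dots,N\}$. An injective mapping $\pi:[N]\to X$ has the cost

$$F(\pi)=\sum_{i,j=1}^N c_{ij}\,D(\pi(i),\pi(j))^q,\qquad q\ge1. \tag{1.1}$$

The exponent $q=1$ models switching power, and $q=2$ models RC latency [7]. Independent tasks with activities $p_1\ge\dots\ge p_N\ge0$ have *product costs* $c_{ij}=p_ip_j$. We call an enumeration $x_1,x_2,\dots$ of $X$ a *universal order* if $\pi(i)=x_i$ minimizes (1.1) for every finite $N\le|X|$ and all such activities.

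Product matrices belong to the larger class of *monotone anti-Monge* matrices. With our numbering, these are the nonnegative matrices with nonincreasing rows and columns that satisfy $c_{ij}+c_{i+1,j+1}\ge c_{i+1,j}+c_{i,j+1}$.

On a line, the order $0,1,-1,2,-2,\dots$ is universal. It is known as the organ-pipe order or the Symmetric Pyramidal Tour Permutation (SPTP). This fact goes back to Hardy, Littlewood and Pólya [9], and was extended to monotone anti-Monge costs by Burkard, Çela, Rote and Woeginger [4]. Emanuel, Wimer and Wolansky [7, Section 4] posed the problem of finding a metric on a mesh, and conditions, under which a planar SPTP is optimal.

The question needs some restriction on the metric. A single bus threaded through the mesh is well-solvable, but it puts some neighbouring processors very far apart. We therefore call $D$ a *wire metric* if, for some constant $C_0\ge1$,

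$$C_0^{-1}|x-y|\le D(x,y)\le C_0|x-y|\qquad(x,y\in\mathbb Z^d). \tag{1.2}$$

Throughout, $|\cdot|$ is the Manhattan norm.

Arrangements that depend only on the ranking of the activities were studied by Bergmans [2]. Exact positive results are known for circles [4], regular trees [13] and certain block structures [5]. For the planar mesh, Karp, McKellar and Wong [10] showed that a fixed order comes within an additive constant of the optimum for the Euclidean distance, and that none does for the Manhattan and maximum distances. For the Manhattan distance, local exchanges give a constant-factor approximation [1], and equal activities can be handled by dynamic programming [6]. For the related nearest-neighbour Dirichlet energy, $\mathbb Z^2$ has no optimal fixed order [8,14]. We know of no earlier wire metric on $\mathbb Z^2$ with a universal order.

### 1.2. Ring-radial wiring of a planar mesh

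Let $\gamma:\mathbb R/\mathbb Z\to\mathbb R^2$ traverse the boundary of $[-1,1]^2$ counterclockwise at speed 8, with $\gamma(1/2)=(1,-1)$. Every point of the plane can be written as $r\gamma(\theta)$ with $r\ge0$. Let $\langle\theta\rangle$ be the distance from $\theta$ to the nearest integer.

Suppose that wires run along rays from the origin, at cost 1 per unit of $r$, or along concentric squares, at cost $\kappa$ per unit of length. A route either passes through the origin or uses the smaller of the two squares. This gives

$$\delta\big(r\gamma(\theta),r'\gamma(\theta')\big)=\min\big\{r+r',\ |r-r'|+8\kappa\min(r,r')\langle\theta-\theta'\rangle\big\}, \tag{1.3}$$

a weighted form of the Karlsruhe, or Moscow, metric [11].

In Section 2 each processor occupies a short arc near its mesh point, and $\delta^q$ is averaged over these arcs. For $\kappa\ge10^4$ and $1\le q\le2$, the $q$th root of this average is a wire metric, and the square spiral is exactly optimal for all monotone anti-Monge costs (Theorem 1). This solves the problem of [7].

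### 1.3. Meshes in 3D VLSI

Vertical stacking raises the same question for $d=3$. Call $D$ *locating* if for every $\varepsilon>0$ there are $\eta>0$ and a finite set $Y$ of processors such that, for all $x,x'$ outside some finite set,

$$\max_{y\in Y}|D(y,x)-D(y,x')|\le\eta\quad\Longrightarrow\quad|x-x'|\le\varepsilon|x|. \tag{1.4}$$

Any metric at bounded additive distance from the Euclidean one is locating: take for $Y$ the origin and one distant point on each axis. The planar metric of Section 2 is locating as well. We show that for $d\ge3$ no locating wire metric on $\mathbb Z^d$ has a universal order (Theorem 2). No symmetry of the metric is assumed.

### 1.4. Homogeneous meshes

The distance (1.3) has a distinguished centre. Some inhomogeneity is unavoidable: for $d\ge2$, no translation-invariant wire metric has a universal order on $\mathbb Z^d$ or on a sufficiently large cube (Theorem 3). We also extend the three cases studied in [10] to all norms. For a metric on $\mathbb Z^d$ asymptotic to a norm, an asymptotically optimal fixed order exists exactly when the unit ball is an ellipsoid (Theorem 4).

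Section 2 treats the spiral, Section 3 higher dimensions, and Section 4 homogeneous meshes. Section 5 lists the questions that remain.

## 2. The square spiral as a planar SPTP

Fix $\kappa\ge10^4$ and $1\le q\le2$, and put $w=1/(4\kappa)\le1/40000$. With $u=\min\{1,\langle\theta-\theta'\rangle/w\}$, formula (1.3) becomes

$$\delta=|r-r'|+2u\min(r,r')=(1-u)|r-r'|+u(r+r'). \tag{2.1}$$

The *square spiral* is the enumeration $(0,0),(1,0),(1,1),(0,1),(-1,1),\dots$ of $\mathbb Z^2$. Explicitly, $x_1=0$, and for each integer $\rho\ge1$,

$$x_k=\rho\,\gamma\Big(\frac12+\frac{k-(2\rho-1)^2}{8\rho}\Big),\qquad(2\rho-1)^2<k\le(2\rho+1)^2.$$

Its first $n^2$ points form an $n\times n$ mesh.

Consider the curve $z(t)=t\gamma(t)$, $t\ge0$, with the measure $d\mu=8t\,dt$. The intervals $I_k=[\sqrt{k-1}/2,\sqrt k/2)$ have measure 1, and processor $k$ occupies the arc $z(I_k)$. Abbreviate $\delta(z(s),z(t))$ to $\delta(s,t)$. Define $D_q(x_i,x_i)=0$ and

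$$D_q(x_i,x_j)^q=\int_{I_i}\int_{I_j}\delta(s,t)^q\,d\mu(t)\,d\mu(s)\qquad(i\ne j). \tag{2.2}$$

Thus (1.1) charges the mean route cost when $q=1$, and the mean squared route cost when $q=2$.

**Lemma 1.** *The function $\delta$ is a metric on the plane, and $\frac12|P-P'|\le\delta(P,P')\le7\kappa|P-P'|$. Moreover, $|z(t)-x_k|\le2$ for $t\in I_k$.*

**Proof.** Associate with $r\gamma(\theta)$ the rectangle $[0,r]\times[\theta,\theta+w]$ in $\mathbb R\times(\mathbb R/\mathbb Z)$. By (2.1), $w\delta$ is the area of the symmetric difference of two such rectangles. Hence $\delta$ is a metric.

Let $P=r\gamma(\theta)$ and $P'=r'\gamma(\theta')$ with $r\le r'$. The distance $|P-P'|$ is at most $2(r+r')$, and at most $2(r'-r)+8r\langle\theta-\theta'\rangle$. This gives the lower bound on $\delta$. The upper bound follows from

$$r'-r\le|P-P'|,\qquad r|\gamma(\theta)-\gamma(\theta')|\le3|P-P'|,\qquad8\langle\theta-\theta'\rangle\le2|\gamma(\theta)-\gamma(\theta')|.$$

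The last claim is clear for $k=1$. Otherwise write $t=\rho-\frac12+\varphi$ with $0\le\varphi<1$. Then $4t^2-(2\rho-1)^2=8\rho\varphi-4\varphi(1-\varphi)$ and $0\le k-4t^2\le1$. Hence $|k-(2\rho-1)^2-8\rho\varphi|\le1$, so $|x_k-\rho\gamma(t)|\le1$. Also $|\rho\gamma(t)-z(t)|\le1$. $\square$

We will write the cost as the cost of routing everything through the origin, less the savings due to the rings. Lemma 2 shows that the first part decreases at a definite rate as tasks move towards their spiral positions. Lemma 3 shows that the savings cannot compensate for this.

Fix integers $m\ge n\ge1$ with $m+n\ge4$. Put $a=\sqrt m/2$, $b=\sqrt n/2$ and $\bar t=\min(t,2a)$, and define

$$H(s,t)=(\bar s+\bar t)^q,\qquad G(s,t)=\max\{0,\ H(s,t)-\delta(s,t)^q\}.$$

Then $\delta^q\ge H-G$, with equality on $[0,2a]^2$. Let $H_{ij}$ and $G_{ij}$ be the $\mu\times\mu$ integrals of these functions over $I_i\times I_j$. For a set $A$ of indices, let $I_A=\bigcup_{i\in A}I_i$. For $B\subseteq A$ with $|A|=m$ and $|B|=n$, set

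$$T(A,B)=\sum_{i\in A,\ j\in B,\ i\ne j}H_{ij},\qquad L(A,B)=\frac n8\int_{I_A}(\bar s+b)^q\,d\mu+\frac m8\int_{I_B}(\bar t+a)^q\,d\mu.$$

**Lemma 2.** *The difference $T-L$ is minimized by $(A,B)=([m],[n])$.*

**Proof.** Let $h\in\{a,b\}$, and let $J$ be a finite set of at least $4h^2/3$ indices. For $x\ge0$,

$$\int_{I_J}(x+\bar t)^{q-1}d\mu\ \ge\int_0^{h/\sqrt3}(x+t)^{q-1}d\mu\ \ge(x+h)^{q-1}\int_0^{h/\sqrt3}\frac th\,d\mu\ \ge\frac{h^2}2(x+h)^{q-1}.$$

So $\int_{I_J}(x+\bar t)^q\,d\mu-\frac{h^2}2(x+h)^q$ is nondecreasing in $x$. Consequently

$$\sum_{j\in J}(H_{k+1,j}-H_{kj})\ge\frac{h^2}2\Big(\int_{I_{k+1}}-\int_{I_k}\Big)(\bar s+h)^q\,d\mu. \tag{2.3}$$

For $h=b$ the requirement is $|J|\ge n/3$ and the coefficient is $n/8$. For $h=a$ they are $|J|\ge m/3$ and $m/8$.

Call a position *heavy* if it is in $B$, *light* if it is in $A\setminus B$, and *empty* otherwise. We can reach $([m],[n])$ by finitely many exchanges of adjacent positions $k,k+1$, each of one of three kinds.

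1. Position $k$ is empty and $k+1$ is light. Then $T$ decreases by the left side of (2.3) with $J=B$, and $L$ decreases by the right side with $h=b$.
2. Position $k$ is light and $k+1$ is heavy. The same holds with $J=A\setminus\{k,k+1\}$ and $h=a$. Here $m>n$, so $m\ge3$ and $|J|\ge m/3$.
3. Position $k$ is empty and $k+1$ is heavy. Then $L$ decreases by the sum of the right sides for $h=a$ and $h=b$. The decrease of $T$ is the sum of the left sides for $J=A\setminus\{k+1\}$ and $J=B\setminus\{k+1\}$. These sets are large enough if $n\ge2$. If $n=1$, then $m\ge3$, and we split $A\setminus\{k+1\}$ into sets of sizes $m-2$ and $1$.

By (2.3), no exchange increases $T-L$. $\square$

**Lemma 3.** *The savings $G$ have the following properties.*

1. *For all $s,t\ge0$,*
$$\int_0^\infty G(\sigma,t)\,d\mu(\sigma)\le1600\,qwm\,a^{q-1}\bar t,\qquad\int_0^{2b}G(s,\sigma)\,d\mu(\sigma)\le288\,qwn\,a^q.$$
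2. *For $h\in\{a,b\}$ and real $e$, let $V(s)=\int_{0\le t<\min(s-e,\,2h)}G(s,t)\,d\mu(t)$. Then $\frac{h^2}2(s+h)^q-V(s)$ is nondecreasing on $[0,2a]$.*
3. *The numbers $G_{jj}$ are nondecreasing for $1\le j\le4m$.*

**Proof.** Let $J\subset[0,\infty)$ be an interval, and let $J^+$ be its $\frac12$-neighbourhood in $[0,\infty)$. The sum of $8t$ over the points of $J$ in one residue class modulo 1 is at most $\mu(J^+)$. Integrating over residue classes gives

$$\mu\{t\in J:\langle t-s\rangle<\omega\}\le2\omega\,\mu(J^+). \tag{2.4}$$

In particular, since $h\ge\frac12$,

$$\mu\{t\le2h:\langle t-s\rangle<w\}\le72wh^2. \tag{2.5}$$

*Part 1.* Since $\delta(s,t)\ge|s-t|\ge|\bar s-\bar t|$, the mean value theorem gives

$$G(s,t)\le q(4a)^{q-1}\cdot2\min(\bar s,\bar t)\le8qa^{q-1}\min(\bar s,\bar t). \tag{2.6}$$

If $G(s,t)>0$, then $\delta(s,t)<\min(s+t,4a)$. By (2.1), this forces $|s-t|<4a$ and $\langle s-t\rangle<w\min(1,4a/t)$.

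Fix $t$ and apply (2.4). The set of such $s$ has measure at most $2w\cdot4(10a)^2$ if $t\le5a$, and at most $(8wa/t)\cdot80at$ if $t>5a$. Both bounds are at most $800wa^2=200wm$. Together with (2.6), this proves the first inequality. The second follows from (2.5), (2.6) and $b\le a$.

*Part 2.* We differentiate along the diagonals $s-t=y$, on which the angle between the two points is constant. Let $\psi_y(s)=8t\,G(s,t)$ with $t=s-y$, and let $\psi_y(s)=0$ if $t<0$. This function is continuous, and it vanishes identically unless $\langle y\rangle<w$.

For $s,t\in[0,2a]$ we have $G=(s+t)^q-\delta^q\le2qt(s+t)^{q-1}$. By (2.1), $\delta$ is nondecreasing along a diagonal, so the derivative of $G$ along it is at most $2q(s+t)^{q-1}$. Hence, for $0<t<2h$,

$$\psi_y'(s)\le4q(s+t)^{q-1}\cdot8t\le8q(s+h)^{q-1}\cdot8t.$$

Now $V(s)$ is the integral of $\psi_y(s)\ge0$ over $y>\max(e,s-2h)$, a range that can only shrink as $s$ grows. For $s<s'\le2a$, Fubini's theorem and (2.5) therefore give

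$$V(s')-V(s)\le\int_s^{s'}8q(\sigma+h)^{q-1}\cdot72wh^2\,d\sigma=576wh^2\big[(s'+h)^q-(s+h)^q\big].$$

The claim follows since $576w<\frac12$.

*Part 3.* The number $G_{jj}$ is the average of $G(s,t)$ for $s=\frac12\sqrt{j-1+\alpha}$ and $t=\frac12\sqrt{j-1+\beta}$, with $\alpha,\beta$ independent and uniform in $(0,1)$. As $j$ grows, $s+t$ increases and $|s-t|=\langle s-t\rangle$ does not increase. By (2.1),

$$G=(s+t)^q\big[1-(u+v-uv)^q\big],\qquad u=\min\{1,|s-t|/w\},\quad v=\frac{|s-t|}{s+t}.$$

Both $u$ and $v$ lie in $[0,1]$ and are nonincreasing in $j$. Hence $G$ is nondecreasing in $j$. $\square$

**Theorem 1.** *Let $\kappa\ge10^4$ and $1\le q\le2$, and let $D=D_q$ be given by (2.2).*

1. *For every $N$ and every monotone anti-Monge matrix $(c_{ij})$, the square spiral $\pi(i)=x_i$ minimizes (1.1) over all injections $[N]\to\mathbb Z^2$.*
2. *$D_q$ is a locating wire metric, and $|D_q(x,y)-\delta(x,y)|\le28\kappa$ for all mesh points $x,y$.*

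*In particular, the spiral solves the QAP on every square mesh $\{x_1,\dots,x_{n^2}\}$, for power and latency simultaneously.*

**Proof.** As in [4], we decompose the cost matrix. Pad it with a zero last row and column, and put

$$\lambda_{mn}=c_{mn}-c_{m+1,n}-c_{m,n+1}+c_{m+1,n+1}\ge0.$$

Then $c_{ij}=\sum_{m\ge i,\,n\ge j}\lambda_{mn}$. Identifying processors with their spiral indices, we obtain

$$F(\pi)=\sum_{m,n}\lambda_{mn}W\big(\pi([m]),\pi([n])\big),\qquad W(A,B)=\sum_{i\in A,\,j\in B}D_q(x_i,x_j)^q.$$

Since $W$ is symmetric, it suffices to prove that

$$W(A,B)\ge W([m],[n])\qquad\text{for }B\subseteq A,\ |A|=m,\ |B|=n. \tag{2.7}$$

The case $(m,n)=(1,1)$ is trivial. The case $(2,1)$ follows from the case $(2,2)$, because then $W(A,B)=\frac12W(A,A)$. So assume $m+n\ge4$.

Let $g(t)=G_{jj}$ for $t\in I_j$. From $\delta^q\ge H-G$ we get

$$W(A,B)\ge T(A,B)-\int_{I_A}\int_{I_B}G\,d\mu\,d\mu+\int_{I_B}g\,d\mu, \tag{2.8}$$

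with equality for $([m],[n])$.

We linearize the double integral by charging each pair of points to one of its ends. Let

$$\Omega=\{(s,t):t<\min(s-a+b,\ 2b)\}.$$

Clearly

$$1_{I_A}(s)\,1_{I_B}(t)\le1_\Omega(s,t)\,1_{I_A}(s)+1_{\Omega^c}(s,t)\,1_{I_B}(t). \tag{2.9}$$

The set $\Omega$ is chosen so that (2.9) is an equality when $I_A=[0,a)$ and $I_B=[0,b)$. Indeed, inside $\Omega$ the condition $s<a$ implies $t<b$, and outside $\Omega$ the condition $t<b$ implies $s<a$.

Put $V_1(s)=\int1_\Omega\,G\,d\mu(t)$ and $V_2(t)=\int1_{\Omega^c}\,G\,d\mu(s)$, and define

$$P_1(s)=\frac n8(\bar s+b)^q-V_1(s),\qquad P_2(t)=\frac m8(\bar t+a)^q-V_2(t)+g(t).$$

Combining (2.8), (2.9) and Lemma 2 gives

$$W(A,B)-W([m],[n])\ge\Big(\int_{I_A}-\int_0^a\Big)P_1\,d\mu+\Big(\int_{I_B}-\int_0^b\Big)P_2\,d\mu. \tag{2.10}$$

The two sets in each bracket have equal measure. So the right side is nonnegative if no value of $P_1$ on $[0,a)$ exceeds a value on $[a,\infty)$, and likewise for $P_2$ with $b$ in place of $a$.

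By Lemma 3(2), with $h=b$ and $e=a-b$, the function $P_1$ is nondecreasing on $[0,2a]$. For $s\ge2a$, Lemma 3(1) gives

$$P_1(s)\ge\frac n8(a+b)^q+qna^q\Big(\frac18-288w\Big)\ge\sup_{[0,a)}P_1.$$

For $t<2b$, the integral $V_2(t)$ runs over $0\le s\le t+a-b$, and $t+a-b<2a$. Since $G$ is symmetric, Lemma 3(2) applies with $h=a$ and $e=b-a$. Together with Lemma 3(3), it shows that $P_2$ is nondecreasing on $[0,2b)$.

Finally, let $t\ge2b$ and $t'<b$. Lemma 3(1) bounds both $V_2(t)$ and $g(t')$, and yields

$$P_2(t)-P_2(t')\ge qma^{q-1}\Big[\frac{\bar t-b}8-1600w(\bar t+b)\Big].$$

This is nonnegative, because $\bar t\ge2b$ gives $\bar t+b\le3(\bar t-b)$, and $4800w<\frac18$. This proves (2.7), and hence part 1.

For part 2, the triangle inequality for $D_q$ follows from that for $\delta$ by Minkowski's inequality. Lemma 1 gives $|D_q-\delta|\le28\kappa$ and

$$\tfrac12(|x-y|-4)\le D_q(x,y)\le7\kappa(|x-y|+4).$$

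By (2.7) with $m=n=2$, we also have $D_q(x,y)\ge D_q(x_1,x_2)>0$ for $x\ne y$. These bounds imply (1.2).

To verify (1.4), take $\eta=1$. Let $Y$ consist of the origin and the mesh points on the square of integer radius $\rho$. For $x=r\gamma(\theta)$ with $r\ge\rho$, and $y=\rho\gamma(\varphi)$, we have

$$\delta(0,x)=r,\qquad\delta(y,x)=r-\rho+2\rho\min\{1,\langle\theta-\varphi\rangle/w\}.$$

Some $y\in Y$ has $\langle\theta-\varphi\rangle\le1/(16\rho)$. Suppose that $x'=r'\gamma(\theta')$, with $r'\ge\rho$, satisfies the hypothesis of (1.4). For large $\rho$ these formulas give $|r-r'|=O(1)$ and $\langle\theta-\theta'\rangle=O(1/\rho)$, with constants depending only on $\kappa$. Thus $|x-x'|=O(1+|x|/\rho)$, which proves (1.4). $\square$

Theorem 1 covers some dependent activities too. Suppose that an application passes through several phases, each with its own product costs, and that the tasks have the same ranking in every phase. The total traffic matrix is then monotone anti-Monge, so the spiral remains optimal.

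## 3. The QAP on meshes of three or more dimensions

From now on $q\ge1$ is arbitrary, and $x_1,x_2,\dots$ denotes a general enumeration. Define its *potentials* by

$$U_l(x)=\sum_{j\le l}D(x_j,x)^q.$$

The following exchange condition is of the kind used by Bergmans [2].

**Lemma 4.** *If $x_1,x_2,\dots$ is a universal order, then $U_l(x_k)$ is nondecreasing in $k$ for every $l$.*

**Proof.** Let $\Delta_j=D(x_j,x_{k+1})^q-D(x_j,x_k)^q$, and take $N\ge\max(k+1,l)$. Exchanging tasks $k$ and $k+1$ changes the cost by

$$2(p_k-p_{k+1})\sum_{j\ne k,k+1}p_j\Delta_j.$$

So the sum is nonnegative for every strictly decreasing $p$. By continuity, it is also nonnegative when $p$ is the indicator of $[l]$. The omitted terms satisfy $\Delta_k\ge0$ and $\Delta_k+\Delta_{k+1}=0$. Hence $\sum_{j\le l}\Delta_j\ge0$. $\square$

We will deduce that a universal order traces a path of length $O(R^2)$, measured in suitable coordinates, while it visits a cube of side $R$. That is enough to cover a square, but not a cube of higher dimension.

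**Theorem 2.** *If $d\ge3$ and $q\ge1$, no locating wire metric on $\mathbb Z^d$ has a universal order. Consequently, for $1\le q\le2$, a locating wire metric with a universal order exists on $\mathbb Z^d$ if and only if $d\le2$.*

**Proof.** Existence follows from the organ-pipe order for $d=1$, and from Theorem 1 for $d=2$.

Conversely, suppose that a locating wire metric has a universal order. Below, $c$ and $C$ are positive constants independent of $R$ and $\varepsilon$.

For a large integer $R$, let $Q=[R,2R]^d$. Let $\Lambda$ be the interval of indices from the first to the last $k$ with $x_k\in Q$. By Lemma 4, $D(x_1,x_k)$ is nondecreasing. Hence $|x_k|\ge cR$ for $k\in\Lambda$, and $|x_k|\le CR$ for $k\le\max\Lambda$. In particular, $\max\Lambda\le CR^d$. Define

$$\operatorname{Var}f=\sum_{k,\,k+1\in\Lambda}|f(x_{k+1})-f(x_k)|.$$

Lemma 4 gives $\operatorname{Var}U_l\le ClR^q$ for $l\le\max\Lambda$. Subtracting two potentials, we get

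$$\operatorname{Var}\sum_{j\in J}D(x_j,\cdot)^q\le CR^q\max J \tag{3.1}$$

for every interval of indices $J$ with $\max J\le\max\Lambda$.

*Step 1: the order has long runs.* Fix a small $\varepsilon$ with $1/\varepsilon$ an integer. By (1.4) there are $Y$ and $\eta$, independent of $R$, with the following property for large $R$. Two points with indices in $\Lambda$ are within $\varepsilon R$ of each other whenever their distances to each $y\in Y$ differ by at most $\eta$.

Each $y\in Y$ has a fixed index, so (3.1) gives $\operatorname{Var}D(y,\cdot)^q=O_\varepsilon(R^q)$. Since $D(y,x_k)\ge cR$ on $\Lambda$, it follows that $\operatorname{Var}D(y,\cdot)=O_\varepsilon(R)$.

Cut $\Lambda$ greedily into intervals on which the total variation of these $|Y|$ functions is at most $\eta$, and call these intervals *runs*. There are $O_\varepsilon(R)$ runs, and the points of each run have diameter at most $\varepsilon R$.

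Divide $Q$ into $\varepsilon^{-d}$ equal subcubes. Each contains at least $c(\varepsilon R)^d$ mesh points. It therefore contains a point $z$ whose run $J_z$ has at least $c_\varepsilon R^{d-1}$ indices, where $c_\varepsilon>0$. Choose one such point in each subcube, and let $Z$ be the set of chosen points.

*Step 2: long runs give coordinates of small variation.* For $z\in Z$, let

$$f_z(x)=\max\Big\{\varepsilon R,\ \Big(\frac1{|J_z|}\sum_{j\in J_z}D(x_j,x)^q\Big)^{1/q}\Big\}.$$

This function is $C_0$-Lipschitz, and $|f_z(x)-D(z,x)|\le C\varepsilon R$. By (3.1),

$$\operatorname{Var}f_z\le(\varepsilon R)^{1-q}\cdot\frac{CR^{d+q}}{|J_z|}=O_\varepsilon(R^2).$$

Define $\Phi:\mathbb Z^d\to\mathbb R^d$, with coordinates written as superscripts, by

$$\Phi^i(x)=\min_{z\in Z}\big(z^i+C_0f_z(x)\big).$$

Then $\Phi$ is $C$-Lipschitz and

$$\operatorname{Var}\Phi=O_\varepsilon(R^2). \tag{3.2}$$

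Since $C_0D(z,x)\ge|x^i-z^i|$, we have $\Phi^i(x)\ge x^i-C\varepsilon R$. For $x\in Q$, taking $z$ in the subcube of $x$ gives $\Phi^i(x)\le x^i+C\varepsilon R$. Fix $\varepsilon$ so small that $|\Phi(x)-x|\le R/8$ on $Q\cap\mathbb Z^d$.

*Step 3: these coordinates fill a cube.* Extend $\Phi$ to $Q$ by multilinear interpolation on unit cells. It stays within $R/8$ of the identity.

Let $y$ lie in the concentric cube of side $R/2$. The map $x\mapsto y+x-\Phi(x)$ sends $Q$ into itself, so by Brouwer's theorem $\Phi(x)=y$ for some $x\in Q$. Hence $y$ is within distance $C$ of $\Phi(Q\cap\mathbb Z^d)$.

It follows that $\Phi(Q\cap\mathbb Z^d)$ contains at least $cR^d$ points at mutual distances at least 1. The sequence $\Phi(x_k)$, $k\in\Lambda$, visits all of them, so $\operatorname{Var}\Phi\ge cR^d-1$. Comparison with (3.2) gives $d\le2$. $\square$

The Manhattan metric itself is not locating for $d\ge2$. It is covered by the next section.

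## 4. The QAP on homogeneous meshes

For a norm $\|\cdot\|$ and a convex body $L$, put $u_L(\xi)=\int_L\|\xi-\zeta\|^q\,d\zeta$. Let $K$ be the unit ball of the norm, and from now on write $u=u_K$.

**Lemma 5.** *The function $u_L$ is convex and continuously differentiable, and it is strictly convex on $L$. Moreover, $u(\xi)=u(0)+S(\xi)+o(|\xi|^2)$ as $\xi\to0$, where $S$ is a nonzero positive semidefinite quadratic form.*

**Proof.** Convexity is inherited from $\|\cdot\|^q$. The gradient of $u_L$ is the convolution of a locally bounded function with $1_L$, so it is continuous. For distinct $\xi,\xi'\in L$, the midpoint inequality for $\|\cdot-\zeta\|^q$ is strict whenever $\zeta$ is close to $(\xi+\xi')/2$. Such points $\zeta$ have positive measure in $L$, which gives strict convexity.

The distributional Hessian of $\|\cdot\|^q$ is a locally finite measure $M$ with positive semidefinite values. It gives no mass to $\partial K$. Otherwise, by homogeneity, it would give positive mass to each of uncountably many disjoint dilates of $\partial K$.

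The weak Hessian of $u$ at $\xi$ is $M(\xi+K)$, which is therefore bounded near 0 and continuous at 0. Since $u$ is even, the expansion holds with $S(\xi)=\frac12\xi^{\mathsf T}M(K)\xi$. This form is nonzero because $\|\cdot\|^q$ is not affine on $K$. $\square$

**Theorem 3.** *Let $d\ge2$ and $q\ge1$, and let $D$ be a translation-invariant wire metric. Then $\mathbb Z^d$ has no universal order, and neither does $[n]^d$ for any sufficiently large $n$.*

**Proof.** Write $D(x,y)=\ell(x-y)$. The function $\ell$ is even, subadditive and Lipschitz. By (1.2), the limit $\|x\|=\lim_k\ell(kx)/k$ extends to a norm, and $\ell(x)=\|x\|+o(|x|)$. This is the stable norm of $D$; see [3, Section 8.5].

Suppose that $[n]^d$ has a universal order for infinitely many $n$. By Lemma 4, its first point minimizes $\sum_{y\in[n]^d}\ell(x-y)^q$ over the cube. After scaling, these sums converge uniformly to $u_{[0,1]^d}$, whose unique minimizer on $[0,1]^d$ is the centre. So the distance from the first point to the boundary tends to infinity.

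Translate the first point to 0. Each order is then sorted by $\ell$, so a diagonal subsequence converges to an enumeration of $\mathbb Z^d$ that satisfies the conclusion of Lemma 4. It therefore suffices to rule out such an enumeration, with $x_1=0$.

Put $e=x_2$. For large $R$, consider

$$A_R=\{x:\ell(x)\le R\},\qquad B_R=\{x:\ell(x)^q+\ell(x-e)^q\le2R^q\}.$$

These are sublevel sets of $U_1$ and $U_2$, so they are initial segments of the order. Each lies between the sets of mesh points of $(1-o(1))RK$ and of $(1+o(1))RK$.

The potential $U(x)=\sum_{y\in A_R}\ell(x-y)^q$ is even and is nondecreasing along the order. The set $B_R$ is invariant under $x\mapsto e-x$. Suppose that $x\in B_R$ and $x+e\notin B_R$. Then $-x\notin B_R$, so the last point of $B_R$ lies between $x$ and $-x$ in the order. Since $U(x)=U(-x)$, we conclude that

$$U\text{ is constant on }\{x\in B_R:\ x+e\notin B_R\}. \tag{4.1}$$

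Next, for a fixed $v\in\mathbb Z^d$, and uniformly for $|x|=O(R)$,

$$U(x)=R^{d+q}\big(u(x/R)+o(1)\big),\qquad U(x+v)-U(x)=R^{d+q-1}\big(\partial_vu(x/R)+o(1)\big). \tag{4.2}$$

The first formula is a Riemann sum. In the second, each summand is $O(R^{q-1})$, so $A_R$ may be replaced by $RK\cap\mathbb Z^d$. The sum then telescopes in the direction $v$, leaving $O(R^{d-1})$ terms. Hence $\ell^q$ may be replaced by $\|\cdot\|^q$, with total error $o(R^{d+q-1})$. The scaled difference quotients of this convex function are bounded, and converge to its directional derivative at every point of differentiability. Dominated convergence gives (4.2).

Fix $v\in\mathbb Z^d$ not parallel to $e$. Let $t$ range over the open interval for which the line $\mathbb Re+tv$ meets the interior of $K$. Put

$$f(t)=\max\{s:se+tv\in K\},\qquad\xi(t)=f(t)e+tv.$$

The function $f$ is concave, hence continuous. Let $s_i$ be the largest integer with $s_ie+iv\in B_R$. If $i/R\to t$, then $s_i/R\to f(t)$. By (4.1) and (4.2), $u(\xi(t))$ does not depend on $t$.

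The chord of $K$ on the line $\mathbb Re+tv$ has ends $-\xi(-t)$ and $\xi(t)$, at which $u$ takes equal values. Strict convexity therefore gives $\partial_eu(\xi(t))>0$. By the implicit function theorem, $f$ is continuously differentiable, and $f'(t)$ equals $-\partial_vu/\partial_eu$ at $\xi(t)$. Strict convexity also shows that $f$ is not affine. Hence we can choose $t$ with $f'(t)\notin\mathbb Z$.

Let $i=\lfloor tR\rfloor$ and $k=s_{i+1}-s_i=o(R)$. Walk from $s_ie+iv$ to $s_{i+1}e+(i+1)v$ by one step $v$ and $|k|$ steps $\pm e$. By (4.1) and (4.2),

$$0=\partial_vu(\xi(t))+o(1)+k\big(\partial_eu(\xi(t))+o(1)\big).$$

So the integers $k$ converge to $f'(t)$ as $R\to\infty$, a contradiction. $\square$

We now relax exactness. Call an enumeration $\pi^*$ of $\mathbb Z^d$ *asymptotically universal* if for every $\varepsilon>0$ there is $C_\varepsilon$ such that

$$F(\pi^*)\le(1+\varepsilon)F(\pi)+C_\varepsilon$$

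for all $N$, all product costs with $\sum p_i=1$, and all injections $\pi:[N]\to\mathbb Z^d$.

The sufficiency part of the next theorem follows the idea of [10]. Its necessity part is related to a result of Van Schaftingen [15], who showed that the full Riesz–Sobolev inequality singles out ellipsoids among anisotropic symmetrizations. Here only the single kernel $\|x-y\|^q$ is available.

**Theorem 4.** *Let $q\ge1$, and let $D$ be a metric on $\mathbb Z^d$ such that $D(x,y)/\|x-y\|\to1$ uniformly as $|x-y|\to\infty$, for some norm $\|\cdot\|$. An asymptotically universal order exists if and only if the unit ball $K$ is an ellipsoid.*

**Proof.** By the hypothesis and the triangle inequality, $\big|D(x,y)^q-\|x-y\|^q\big|\le\varepsilon\|x-y\|^q+C_\varepsilon$ for every $\varepsilon>0$. We may therefore assume that $D$ is given by the norm.

For probability measures, write $E(\alpha,\alpha')=\iint\|x-y\|^q\,d\alpha\,d\alpha'$ and $E(\alpha)=E(\alpha,\alpha)$. Let $\beta_L$ be uniform on $L$, let $\sigma_k$ be uniform on $\{x_1,\dots,x_k\}$, and choose $R_k$ so that $R_kK$ has volume $k$.

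*Sufficiency.* Sort the mesh by norm. Then $\sigma_k$, scaled by $1/R_k$, converges weakly to $\beta_K$, with uniformly bounded supports. Hence $\sigma_k$ and $\beta_{R_kK}$ can be coupled with $L^q$ displacement $o(R_k)$. By Jensen's inequality, $E(\beta_{R_kK},\beta_{R_lK})\ge c\max(R_k,R_l)^q$ for some $c>0$. It follows that, for all $k$ and $l$,

$$E(\sigma_k,\sigma_l)\le(1+\varepsilon)E(\beta_{R_kK},\beta_{R_lK})+C_\varepsilon.$$

Put $\omega_k=k(p_k-p_{k+1})$, with $p_{N+1}=0$. These weights sum to 1. Averaging with the weights $\omega_k\omega_l$ gives $F(\pi^*)\le(1+\varepsilon)E(\alpha^*)+C_\varepsilon$, where $\alpha^*=\sum_k\omega_k\beta_{R_kK}$.

For any $\pi$, let $\alpha$ have density $p_i$ on the unit cube centred at $\pi(i)$. Then $E(\alpha)\le(1+\varepsilon)F(\pi)+C_\varepsilon$. After a volume-preserving linear map that turns $K$ into a ball, $\alpha^*$ is the symmetric decreasing rearrangement of $\alpha$.

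Riesz's inequality [12, Theorem 3.7] implies that this rearrangement does not decrease $\iint\phi(x-y)\,d\alpha\,d\alpha$ when $\phi\ge0$ is radial and nonincreasing. Taking $\phi=\max(0,\Gamma-\|\cdot\|^q)$ with $\Gamma$ large gives $E(\alpha^*)\le E(\alpha)$, as required.

*Necessity.* Take an asymptotically universal order, translated so that $x_1=0$. Give task 1 the mass $1-\eta$, and spread a further mass $\eta$ evenly over the first $k$ tasks. Comparison with the order sorted by norm gives

$$2\eta(1-\eta)\limsup_kR_k^{-q}\int\|x\|^q\,d\sigma_k\ \le\ 2\eta(1-\eta)\int\|x\|^q\,d\beta_K+2^q\eta^2.$$

Divide by $2\eta(1-\eta)$ and let $\eta\to0$. The scaled measures $\sigma_k$ are thus tight. Every weak limit has density at most $1/\operatorname{vol}K$, and its $q$th moment is at most that of $\beta_K$. The only such probability measure is $\beta_K$. So the scaled measures converge to $\beta_K$.

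For small $\lambda>0$, let $L$ be the sublevel set of $u$ with the same volume as $\lambda K$. By Lemma 5, $L$ is a convex body contained in $K$. Let $k$ and $l$ be the numbers of mesh points in $RK$ and $RL$. Spread mass $1-\eta$ evenly over the first $k$ tasks, and a further mass $\eta$ over the first $l$.

Compare the given order with a mapping that puts the first $k$ tasks in $RK$ and the first $l$ in $RL$. Let $R\to\infty$. Lower semicontinuity of $E$ gives

$$E\big((1-\eta)\beta_K+\eta\beta_{\lambda K}\big)\le E\big((1-\eta)\beta_K+\eta\beta_L\big).$$

The terms of first order in $\eta$ give $\int_{\lambda K}u\le\int_Lu$. Since $L$ is a sublevel set of the same volume, this forces $\lambda K=L$.

Thus $u$ is constant on $\partial(\lambda K)$ for every small $\lambda$. Letting $\lambda\to0$ in Lemma 5 shows that the nonzero form $S$ is constant on $\partial K$. Hence $K$ is an ellipsoid. $\square$

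For example, suppose that every processor of a connected network on $\mathbb Z^d$ has links along the same finitely many vectors $\pm v_i$, with positive lengths $\ell_i$. The unit ball of the limiting norm is then the convex hull of the points $\pm v_i/\ell_i$, which is a polytope. So for $d\ge2$, no choice of diagonal links, express links or link lengths gives such a network even an asymptotically universal order.

## 5. Conclusions and further research

A planar SPTP exists: for an averaged ring-radial wire metric, the square spiral is exactly optimal for all monotone anti-Monge costs. No translation-invariant wire metric has a universal order in dimension two or more, and no locating wire metric has one in dimension three or more.

The constant $10^4$ in Theorem 1 was not optimized. At that value most traffic passes through the centre, so the theorem is an existence result and does not yet give a practical layout. It would be useful to determine the least admissible $\kappa$, and the least distortion of any planar wire metric with a universal order.

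Two further questions remain open here. One is whether the shortest-path metric of the planar mesh can have a universal order when its link lengths vary from place to place between two positive constants. The other is whether the locating assumption in Theorem 2 can be removed.
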